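\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=1pt,topsep=3pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}

\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\IK}{\mathsf{IK4}}
\newcommand{\IS}{\mathsf{IS4}}
\newcommand{\IGL}{\mathsf{IGL}}
\newcommand{\imp}{\mathbin{\supset}}
\newcommand{\Dia}{\Diamond}
\newcommand{\R}{\mathrel{R}}
\newcommand{\sees}{\rightsquigarrow}
\newcommand{\ahead}{\sqsubseteq}
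\newcommand{\tr}{^{\bullet}}
\newcommand{\fa}{^{\circ}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Kr}{\mathfrak{K}}

\title{A decision procedure for the\\ intuitionistic modal $\mu$-calculus over IK4 (and IS4)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Validity in the full intuitionistic modal $\mu$-calculus is decidable over the birelational models of Fischer Servi and Simpson with one transitive, or one reflexive and transitive, accessibility relation. The two resulting logics lack the finite model property, and their fixed-point alternation hierarchies are infinite.
\end{abstract}

\tableofcontents

\section{Introduction}

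We prove that the intuitionistic modal logics $\IK$ and $\IS$ remain decidable when least and greatest fixed points are added to their language. Fixed points may be nested and may alternate. A bound variable may occur under both modalities and in antecedents of implications, provided that it occurs positively.

\begin{theorem}\label{thm:main}
It is decidable whether a sentence of the intuitionistic modal $\mu$-calculus is valid in all forward and backward confluent birelational models whose accessibility relation is transitive. The same holds if the relation is required to be reflexive and transitive.
\end{theorem}

Even without fixed points, this problem stayed open for three decades after Simpson's thesis~\cite{Sim}. Girlando, Kuznets, Marin and Stra{\ss}burger~\cite{GKMS} obtain decidability and the finite model property of $\IS$ and $\IK$ by proof search with loop rules. Piazza~\cite{Pia} decides $\IK$ with nested sequents. Fern\'andez-Duque~\cite{FD} gives a model-theoretic proof of its finite model property, and axiomatises the G\"odel--L\"ob logic $\IGL$ of~\cite{DGM}, which is also known to be decidable (see~\cite{FD}). On the side of fixed points, particular operators such as the master modality have been studied over other classes of frames~\cite{AGLZ}, and Pacheco~\cite{Pac} gives games and non-wellfounded proof systems for constructive and intuitionistic $\mu$-calculi. To our knowledge, the logics of Theorem~\ref{thm:main} were not known to be recursively enumerable.

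Theorem~\ref{thm:main} implies the decidability of $\IK$, $\IS$ and $\IGL$, and its proof uses none of these results. It does use earlier ideas. The organisation of a model into layers, and the use of a cluster to stand for arbitrarily long finite chains, come from~\cite{GKMS}. Choosing a final occurrence of a finite configuration is the method of Fine~\cite{Fin}, extended from formulas to trees in~\cite{FD}. Kruskal's theorem was applied to expanding models in~\cite{GKWZ}. What we add is a finite description of the part of a model in which an infinite evaluation of a fixed point eventually takes place.

\bigskip

\textbf{Organisation.}
Section~\ref{sec:prelim} defines the logics, shows that they lack the finite model property, and recalls the evaluation game. Section~\ref{sec:cert} introduces certificates and the algorithm that searches for them, and Section~\ref{sec:term} proves termination. In Section~\ref{sec:compl} we turn a certificate into a countermodel, and in Section~\ref{sec:sound} a countermodel into a certificate. Section~\ref{sec:IS4} treats $\IS$ and further classes of models, and shows that alternation of fixed points cannot be eliminated.

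\section{Preliminaries}\label{sec:prelim}

\subsection{What are $\mu\IK$ and $\mu\IS$?}

Formulas are built from atoms $a$ and variables $X$ by the grammar
\[
A ::= \bot \mid a \mid X \mid A\wedge A \mid A\vee A \mid A\imp A \mid \Box A \mid \Dia A \mid \mu X.A \mid \nu X.A .
\]
We call $\mu X.A$ and $\nu X.A$ \defn{binders}, and require that every free occurrence of $X$ in $A$ lies in an even number of antecedents. A \defn{sentence} is a formula without free variables. We write $\neg A$ for $A\imp\bot$, $\top$ for $\neg\bot$, and $\boxdot A$ for $A\wedge\Box A$.

\begin{definition}
A \defn{model} $\langle W,R,\le,V\rangle$ consists of a transitive relation $R$ and a preorder $\le$ on a nonempty set $W$, and a valuation $V$ of the atoms by $\le$-upsets, such that
\begin{itemize}[leftmargin=3em]
\item[(fc)] if $x\le z$ and $x\R y$, then $z\R u$ and $y\le u$ for some $u$;
\item[(bc)] if $x\R y$ and $y\le z$, then $x\le u$ and $u\R z$ for some $u$.
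\end{itemize}
We write $w\sees v$ if $w\le u\R v$ for some $u$, and $w\ahead v$ if $w\le v$ or $w\sees v$. The connectives $\bot,\wedge,\vee$ are evaluated locally, and
\[
\begin{array}{lcl}
w\Vdash A\imp B &\text{iff}& v\Vdash A \text{ implies } v\Vdash B, \text{ for all } v\ge w;\\
w\Vdash \Box A &\text{iff}& v\Vdash A \text{ for all } v \text{ with } w\sees v;\\
w\Vdash \Dia A &\text{iff}& v\Vdash A \text{ for some } v \text{ with } w\R v.
\end{array}
\]
Binders denote least and greatest fixed points in the lattice of upsets. The logic $\mu\IK$ is the set of sentences valid in all models, and $\mu\IS$ is the set of those valid in all models with reflexive $R$.
\end{definition}

The fragments without binders are $\IK$ and $\IS$~\cite{FS,PS,Sim}. By (bc) and transitivity, $\ahead$ is a preorder, and composing $\sees$ with $\ahead$ on either side gives $\sees$ again. We use this without comment. The next two lemmas are standard.

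\begin{lemma}[Lifting]\label{lem:lift}
Let $h$ map the nodes of a finite tree to a model, sending edges to $R$, and let $h(x)\le w$. Then there is a map $h'$ of the same kind with $h'(x)=w$ and $h(y)\le h'(y)$ for all $y$.
\end{lemma}

\begin{proof}
Define $h'$ outwards from $x$, using (fc) to pass to a child and (bc) to pass to a parent.
\end{proof}

A formula is \defn{guarded} if there is a modality between each bound variable occurrence and its binder.

\begin{lemma}\label{lem:guard}
Every sentence can be effectively transformed into an equivalent guarded one.
\end{lemma}

\begin{proof}
We work from the inside out. Consider $\eta X.A$, where $\eta\in\{\mu,\nu\}$ and $A$ is guarded. By unfolding the binders of $A$ that are not under a modality, we may assume that there are none. Then $A$ is $P(X,M_1,\dots,M_k)$, where $P$ is propositional and positive in its first argument, and each $M_i$ begins with a modality. The diagonal law for fixed points gives $\eta X.A\equiv\eta X.\eta Y.P(Y,M_1,\dots,M_k)$.

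By Ruitenburg's theorem~\cite{Rui} (see also~\cite{GGS}), the iterates of a propositional formula in a positive argument, starting from $\bot$ or from $\top$, become provably constant in intuitionistic logic after finitely many steps. This logic is decidable, so we can find such an iterate and substitute it for $\eta Y.P$.
\end{proof}

\subsection{Why do fixed points make the problem harder?}

\textbf{Loops change truth values.}
The algorithm of~\cite{GKMS} replaces a growing $R$-chain by a cluster. A greatest fixed point can tell the two apart, and no other way of producing finite models can succeed either.

\begin{proposition}\label{prop:nofmp}
Neither $\mu\IK$ nor $\mu\IS$ has the finite model property.
\end{proposition}

\begin{proof}
Let $G=\neg\neg\Dia a\wedge\neg\neg\Dia b$ and $E=\nu X.\Dia(a\wedge\Dia(b\wedge X))$. Thus $E$ asserts that there is an infinite $R$-chain whose members force $a$ and $b$ in turn. Consider $\boxdot G\imp\neg\neg E$.

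Let $w\Vdash\boxdot G$ and $w\le w'$. By Lemma~\ref{lem:lift} and induction, there are arbitrarily long finite chains of this kind starting at worlds above $w'$. In a finite model, a long enough chain repeats a world at an even distance, so its starting point forces $E$. Hence the sentence is valid in all finite models.

Now take as worlds the pairs $(n,i)$ of natural numbers with $i\le n$. Put $(n,i)\le(n',i)$ if $n\le n'$, and $(n,i)\R(n,i')$ if $i\le i'$. Let $a$ hold for even $i$ and $b$ for odd $i$. In this reflexive model $G$ holds everywhere and $E$ nowhere.
\end{proof}

\textbf{Alternation does not collapse.}
Fixed points can be eliminated from intuitionistic propositional logic~\cite{Rui,GGS}, and over classical transitive frames every formula is equivalent to an alternation-free one~\cite{AF,DL}. One might therefore hope to reduce $\mu\IS$ to a fragment of bounded alternation. Theorem~\ref{thm:alt} shows that no such fragment has the same expressive power.

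\textbf{Our approach.}
We divide a model into a computably bounded number of \emph{levels}, which never decrease along $\le$ or $R$. An infinite evaluation of a formula eventually stays at one level, and there it can be controlled by a finite structure that we call a \emph{block}. The remaining requirement is that blocks fit together into layers satisfying (fc) and (bc). This is a closure condition on finite trees, and Kruskal's theorem makes it decidable.

\subsection{The evaluation game}

Until Section~\ref{sec:IS4} we fix a guarded sentence $F$ whose binders use distinct variables. Let $\Sigma$ be the set of its subformula occurrences. A variable \defn{unfolds} to its binder, and a binder unfolds to its body. Members of $\Sigma$ are evaluated by giving each free variable the meaning of its binder.

A \defn{type} is a set $\tau\subseteq\Sigma$ with the following properties. It omits $\bot$ and contains all or none of the occurrences of each atom. It respects the truth tables of $\wedge$ and $\vee$, and is closed under modus ponens. It contains a variable or binder iff it contains its unfolding. Every world $w$ has a type $\tau(w)=\{A\in\Sigma\mid w\Vdash A\}$. We write $\tau\lhd\tau'$ if, for all $\Box A,\Dia B\in\Sigma$,
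\[
\Box A\in\tau \text{ implies } A,\Box A\in\tau',
\qquad\text{and}\qquad
B\in\tau' \text{ or } \Dia B\in\tau' \text{ implies } \Dia B\in\tau .
\]
This relation is transitive, and $w\R v$ implies $\tau(w)\lhd\tau(v)$.

A \defn{witness} for $\Dia A\in\tau(w)$ is an $R$-successor $v$ of $w$ with $A\in\tau(v)$. A witness for $\Box A\notin\tau(w)$ is a $v$ with $w\sees v$ and $A\notin\tau(v)$. A witness for $A\imp B\notin\tau(w)$ is a $v\ge w$ with $A\in\tau(v)$ and $B\notin\tau(v)$.

The \defn{evaluation game} has positions $(w,A\tr)$ and $(w,A\fa)$, where $A\in\Sigma$. The first is \defn{correct} if $A\in\tau(w)$, and the second if $A\notin\tau(w)$. Eve defends the current position against Adam, as follows.
\begin{itemize}
\item At $(A\vee B)\tr$ and $(A\wedge B)\fa$, Eve chooses $A$ or $B$. At $(A\vee B)\fa$ and $(A\wedge B)\tr$, Adam does.
\item A variable or binder is replaced by its unfolding.
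\item At $(\Dia A)\tr$, Eve moves to $A$ at an $R$-successor. At $(\Dia A)\fa$, Adam does.
\item At $(\Box A)\fa$, Eve moves to $A$ at a $\sees$-successor. At $(\Box A)\tr$, Adam does.
\item At $(w,(A\imp B)\tr)$, Adam chooses $v\ge w$, and then Eve chooses $(v,A\fa)$ or $(v,B\tr)$. At $(w,(A\imp B)\fa)$, Eve chooses $v\ge w$, and then Adam chooses $(v,A\tr)$ or $(v,B\fa)$.
\end{itemize}
Only the last rule changes the sign. A player who cannot move loses. At an atom or $\bot$ the play ends, and Eve wins iff the position is correct. By positivity, a binder has the same sign throughout a play. An infinite play is \defn{good} if the outermost binder that occurs infinitely often is a $\nu$ with sign $\bullet$ or a $\mu$ with sign $\circ$, and Eve wins exactly the good infinite plays. Since $F$ is guarded, an infinite play contains infinitely many modal moves.

If we read $\imp$, $\Box$ and $\Dia$ through classical modalities for $\le$, $\sees$ and $R$, this is the usual game for the classical $\mu$-calculus. The meaning of binders is unchanged, because all their approximants are upsets. So the classical theory of signatures applies~\cite{SE,EJ,Wal}; see also~\cite{Pac}.

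\begin{fact}\label{fact:sig}
In every model, Eve has a winning strategy from exactly the correct positions. Moreover, there is a well-order $\mathbb S$ with least element $0$ and greatest element $\infty$, and there are monotone maps $n_p\colon\mathbb S\to\mathbb S$ fixing $\infty$, with the following properties.
\begin{enumerate}[(a)]
\item The map $n_p$ depends only on the signed formula of the position $p$, and is the identity unless this formula is a binder.
\item An infinite play $p_0p_1\dots$, over any structure, is good if there are $s_i<\infty$ with $s_i\ge n_{p_i}(s_{i+1})$ for all~$i$.
\item Let $\sigma$ be the least map from positions to $\mathbb S$ such that $\sigma(p)$ is $n_p$ applied to the value of the next position. Here Eve's choices are evaluated by minima and Adam's by suprema, and a position at an atom or $\bot$ has value $0$ if it is correct and $\infty$ otherwise. Then $\sigma(p)<\infty$ iff $p$ is correct.
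\end{enumerate}
\end{fact}

Concretely, number the $d$ binders with outer ones first, and let $\mathbb S=\kappa^d\cup\{\infty\}$, ordered lexicographically, for a large regular cardinal $\kappa$. The map for the $i$th binder sets the coordinates after the $i$th to zero. It also adds one to the $i$th coordinate if the signed binder is $\mu\tr$ or $\nu\fa$. A choice of Eve that attains the minimum in (c) is \defn{optimal}.

\begin{lemma}\label{lem:mono}
If $w\le v$, then $\sigma(v,A\tr)\le\sigma(w,A\tr)$ and $\sigma(w,A\fa)\le\sigma(v,A\fa)$. The value $\sigma(\cdot,(\Box A)\tr)$ does not increase along $\ahead$, and $\sigma(\cdot,(\Dia A)\fa)$ does not increase along $R$.
\end{lemma}

\begin{proof}
The first statement is preserved at every stage of the transfinite iteration that produces $\sigma$. For $\Dia$ this uses (fc). For $\Box$ and $\imp$ it uses that every choice available at $v$ is available at $w$. The second statement holds because Adam's set of choices shrinks.
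\end{proof}

\subsection{Copies, covers}

Let $x$ and $y$ be points of transitive frames. A \defn{simulation} of $x$ by $y$ is a relation $S$ containing $(x,y)$ such that, whenever $(x',y')\in S$, every successor of $x'$ is $S$-related to a successor of $y'$. Simulations always refer to $R$, never to $\le$. If points have colours, $y$ \defn{simulates} $x$ when there is a simulation relating only points of equal colour.

If points have types, $y$ \defn{copies} $x$ when there is a simulation with $\tau(x')=\tau(y')$ for all its pairs. Likewise $y$ \defn{covers} $x$ when there is one with $\tau(x')\subseteq\tau(y')$. These relations are transitive. By (fc), if a world $v$ covers $x$ and $v\le v'$, then $v'$ covers $x$.

A \defn{pattern} $P$ is a property of the form ``copies $x$'' or ``covers $x$'', for a point $x$ of a finite frame. We write $|P|$ for the size of that frame. A single irreflexive point gives the pattern ``has type $\tau$''. If a point satisfies $P$, then so does every point that copies it.

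\begin{lemma}\label{lem:wqo}
Let $x_0,x_1,\dots$ be points of finite transitive frames, coloured from a fixed finite set. Then $x_j$ simulates $x_i$ for some $i<j$.
\end{lemma}

\begin{proof}
Unravel the frame generated by $x_i$ into a finite tree of clusters, counting an irreflexive point as a cluster. Label each cluster by its set of colours and by whether it is reflexive. Label the root additionally by the colour of $x_i$. By Kruskal's theorem~\cite{Kru}, some tree maps injectively into a later one, preserving labels and the descendant relation. Relating equally coloured points of corresponding clusters gives the simulation.
\end{proof}

\section{Searching for Certificates}\label{sec:cert}

\subsection{Blocks}

A block describes one level of a model by states of three sorts. An inner state stands for a world whose type may still grow within the level, and a settled state for one whose type can no longer do so. An outer state stands for a world that can be handed over to a higher level.

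\begin{definition}[Block]\label{def:block}
A \defn{block} is a set of states with a preorder $\le$, a transitive relation $R$, and a colour for each state $q$. The colour consists of a sort (\defn{inner}, \defn{settled} or \defn{outer}), a type $\tau(q)$, and a set $\eps(q)$ of implications and boxes from $\Sigma\setminus\tau(q)$, called \defn{exits}. States that are not settled are \defn{loose}. We require the following.
\begin{enumerate}[label=(B\arabic*),leftmargin=3em]
\item $R$ relates only loose states. If $q$ is outer, then so are its $R$-successors, and every implication and box in $\Sigma\setminus\tau(q)$ is an exit of $q$.
\item Let $q\le q'$ and $q\ne q'$. Then $q$ is inner, $q'$ is not outer, $\tau(q)\subseteq\tau(q')$, and every box in $\eps(q)$ is in $\eps(q')$. If $q'$ is inner, then $q\R r$ implies $q'\R r$. Moreover, for every inner state $q$ there is a settled $s\ge q$.
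\item Eve wins the block game from every correct position.
\end{enumerate}
The \defn{block game} is the evaluation game played on states, with three changes.
\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item Eve loses at every incorrect position, and wins at $(q,A\fa)$ if $A\in\eps(q)$.
\item A box move from a state that is not outer, or a diamond move from a settled state, may lead to any state if Adam makes it, and to any loose state if Eve makes it. All other modal moves follow $R$.
\item Besides the good plays, Eve wins every infinite play in which all but finitely many positions have the form $(s,A\fa)$ with $s$ settled.
\end{enumerate}
\end{definition}

\begin{example}
Suppose that $\neg\neg\Dia\top$ is to hold everywhere and $\nu X.\Dia X$ nowhere. This is described by inner states $q_0,q_1$ and a settled state $s$, with $q_0\le q_1\le s$ and with $q_1\R q_0$ as the only $R$-edge. By (G2), Adam can attack $(\nu X.\Dia X)\fa$ by moving from $s$ to $s$ forever. Rule (G3) awards this play to Eve. The reason is that, in the eventual model, the copies of $s$ form only finite $R$-chains, although these chains grow without bound along $\le$.
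\end{example}

\subsection{Finitely many blocks suffice}

Consider a tree, possibly infinite, whose nodes have colours as above and whose edges are of three kinds: \defn{time}, \defn{modal} and \defn{side} edges. Let $\le$ be the reflexive transitive closure of the time edges. Put $x\R y$ if $x$ is loose and a nonempty path of modal edges leads from some $x_0\le x$ to $y$. Such a $y$ has no proper $\le$-predecessor, so $R$ is transitive.

For a pattern $P$, we call the tree a \defn{$P$-tree} if this structure is a block, its root is loose and satisfies $P$, and every node has at most $|P|+|\Sigma|+1$ children. For pointed blocks, write $(Q,q)\preccurlyeq(Q',q')$ if $q'$ simulates $q$ and every state of $Q$ is simulated by some state of $Q'$. Trees are pointed by their roots.

\begin{lemma}[Basis Lemma]\label{lem:basis}
Given a pattern $P$, one can compute a finite set $\cB(P)$ of finite pointed blocks, whose points are loose and satisfy $P$, such that every $P$-tree $T$ has some $(Q,q)\in\cB(P)$ with $(Q,q)\preccurlyeq T$.
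\end{lemma}

\begin{proof}
We use Rabin's theorem~\cite{Rab}. Satisfiability in monadic second-order logic (MSO) is decidable over finitely labelled trees of a given bounded degree. Moreover, for a satisfiable sentence one can compute a regular model, that is, one with finitely many subtrees up to isomorphism.

Being a $P$-tree is an MSO property. Indeed, $\le$ and $R$ are definable, and a simulation of a fixed finite frame is a finite tuple of sets. The arena of the block game is definable in finitely many copies of the tree. Its winning condition is $\omega$-regular, so a product with a deterministic automaton turns it into a parity game. Winning regions of parity games are MSO-definable~\cite{EJ,Wal}. For a fixed finite $(Q,q)$, the property $(Q,q)\preccurlyeq T$ is also MSO-definable.

Next, a regular $P$-tree $T$ yields a finite block. Identify two nodes if their subtrees are isomorphic and the same isomorphism types of subtrees occur at their $R$-successors. There are finitely many classes, and they can be computed. This equivalence is a bisimulation for $R$, since the class of an $R$-successor is determined by its subtree. It is also one for $\le$: the $R$-successors of a loose $z\ge x$ are those of $x$ together with nodes determined by the position of $z$ in the subtree of $x$. Hence the quotient $Q$ inherits the properties of $\le$ and $R$, including (B1) and (B2). It inherits (B3) because Eve can lift Adam's moves to $T$ and project her answers. Each node and its class simulate one another. So the class $q$ of the root is loose and satisfies $P$, and $(Q,q)\preccurlyeq T$.

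Now proceed in the manner of Valk and Jantzen~\cite{VJ}. Start with the empty list. As long as some $P$-tree is $\preccurlyeq$-above no listed block, compute a regular such tree and append its quotient. No entry is $\preccurlyeq$-below a later entry, since it would then be below the tree that produced the later one.

It remains to see that this stops. Add to each block a root of a new colour that sees all its states. The second condition in the definition of $\preccurlyeq$ says that one new root simulates the other. By Lemma~\ref{lem:wqo}, $\preccurlyeq$ on finite blocks is therefore an intersection of two well-quasi-orders, and so is itself one. Hence the list is finite.
\end{proof}

\begin{construction}\label{con:stock}
Let $\cQ_0$ consist of the blocks in $\cB(\text{has type }\tau)$, for all types $\tau$. Obtain $\cQ_{j+1}$ from $\cQ_j$ by adding the blocks in $\cB(\text{copies }q)$ and $\cB(\text{covers }q)$, for every loose state $q$ of a block in $\cQ_j$. We take distinct blocks to be disjoint, and speak of the \defn{states of $\cQ_j$}.

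A sequence $q_0,\dots,q_{k-1}$ is \defn{bad} if each $q_i$ is an outer state of $\cQ_{2i}$ and no member copies an earlier one. The bad sequences form a computable, finitely branching tree, which has no infinite branch by Lemma~\ref{lem:wqo}. So we can compute the maximal length $K$ of a bad sequence. The \defn{levels} are the numbers $0,\dots,2K+1$.
\end{construction}

\subsection{Layers and tasks}

\begin{definition}[Label]
A \defn{label} has a level $j$, a type $\tau$, and a set $H$ of loose states of $\cQ_j$. The set $H$ is closed under $R$-successors, and $\tau\lhd\tau(q)$ for all $q\in H$. There are two kinds of labels.
\begin{itemize}
\item A \defn{free} label is such a triple $(j,\tau,H)$ in which every $\Dia A\in\tau$ has some $q\in H$ with $A\in\tau(q)$.
\item A \defn{settled} label is a pair $(j,s)$, where $s$ is a settled state of $\cQ_j$. Its type is $\tau(s)$, and its set $H$ consists of all loose states of the block of $s$.
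\end{itemize}
A label with data $j',\tau',H'$ \defn{continues} a label with data $j,\tau,H$ if $\tau\subseteq\tau'$ and one of the following holds:
\begin{itemize}
\item both labels are free, $j'=j$, and $H\subseteq H'$;
\item the labels are settled and equal;
\item the new label is free, $j'>j$, and every member of $H$ is covered by a member of $H'$.
\end{itemize}
\end{definition}

\begin{definition}[Layer]\label{def:layer}
A \defn{layer} is a finite tree whose nodes $x$ carry labels, with data $\lev(x)$, $\tau(x)$ and $H(x)$. Whenever $y$ is a proper descendant of $x$, we require:
\begin{enumerate}[label=(L\arabic*),leftmargin=3em]
\item $\lev(x)\le\lev(y)$ and $\tau(x)\lhd\tau(y)$;
\item if $x$ is settled and $\lev(x)=\lev(y)$, then $y$ is settled, with a state in the same block.
\end{enumerate}
\end{definition}

\begin{definition}[Task]\label{def:task}
Let $x$ be a node of level $j$ in a layer $L$. The \defn{tasks} at $x$ are listed below. A \defn{solution} is a layer $L'$ obtained by replacing each label of $L$ by one that continues it, subject to the stated requirement. For (T4), (T5), (T6) and (T8), and only for these, $L'$ also has one new leaf $y$, which is a child of $x$. Primes refer to $L'$.
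\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item $x$ is free and $A\imp B\notin\tau(x)$. We require $A\in\tau'(x)$ and $B\notin\tau'(x)$.
\item $x$ is free and $\Box A\notin\tau(x)$. We require $A\notin\tau(q)$ for some $q\in H'(x)$.
\item $x$ has label $(j,s)$ and $A\imp B\in\eps(s)$. We require $\lev'(x)>j$, $A\in\tau'(x)$ and $B\notin\tau'(x)$.
\item $x$ has label $(j,s)$ and $\Box A\in\eps(s)$. We require $\lev'(y)>j$ and $A\notin\tau'(y)$.
\item $q\in H(x)$ is outer. We require that $\lev'(y)>j$, $\tau'(y)=\tau(q)$, and every $R$-successor of $q$ is copied by a member of $H'(y)$.
\item $q\in H(x)$ is inner and $A\imp B\in\eps(q)$. We require that $\lev'(y)>j$, $\tau(q)\cup\{A\}\subseteq\tau'(y)$, $B\notin\tau'(y)$, and every $R$-successor of $q$ is covered by a member of $H'(y)$.
\item $q\in H(x)$ is inner and $q\le r$ with $r$ inner. We require $\lev'(x)=j$ and $r\in H'(x)$.
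\item $q\in H(x)$ is inner and $q\le s$ with $s$ settled. We require that $y$ has label $(j,s)$.
\end{enumerate}
A \defn{certificate} is a set $\cC$ of layers such that every task of every member of $\cC$ has a solution in $\cC$.
\end{definition}

A certificate may be infinite, but its definition puts no condition on infinite sequences of layers. All such conditions have been confined to (B3).

\subsection{The full algorithm}

\begin{algorithm}\label{alg}
Given a sentence, proceed as follows.
\begin{enumerate}[(1)]
\item Compute an equivalent guarded sentence $F$.
\item Carry out Construction~\ref{con:stock}, and list the finitely many labels.
\item For each one-node layer whose type omits $F$, decide whether it belongs to a certificate.
\item Answer ``invalid'' if one of them does, and ``valid'' otherwise.
\end{enumerate}
\end{algorithm}

\section{Termination}\label{sec:term}

\begin{theorem}\label{thm:term}
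It is decidable whether a layer belongs to a certificate. Hence Algorithm~\ref{alg} is effective and terminates.
\end{theorem}

\begin{proof}
The union $\cC^*$ of all certificates is a certificate. We show that both $\cC^*$ and its complement are recursively enumerable.

Let $\mathcal D_0=\emptyset$, and let $\mathcal D_{n+1}$ consist of the layers having a task all of whose solutions are in $\mathcal D_n$. A task has finitely many solutions up to isomorphism. So these sets are uniformly decidable and increasing, and the layers outside their union form a certificate. No $\mathcal D_n$ meets a certificate. Thus their union is the complement of $\cC^*$.

Say that $L$ \emph{embeds} in $L_1$ if there is an injection $e$ that preserves labels and the descendant relation. A task at $x$ in $L$ is then a task at $e(x)$ in $L_1$. Given a solution $L_1'$, pull its labels back along $e$, and give $x$ a new child if $e(x)$ received one. This is a solution for $L$ that embeds in $L_1'$. Hence $\cC^*$ is downward closed under embedding. By Kruskal's theorem there is a finite set $\cF$ of layers such that $\cC^*$ equals
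\[
\cC_\cF=\{L\mid L\text{ is a layer in which no member of }\cF\text{ embeds}\}.
\]

For any finite $\cF$, it is decidable whether $\cC_\cF$ is a certificate. Indeed, membership in $\cC_\cF$ is a first-order property of labelled trees with the descendant relation. A relabelling is a finite tuple of sets of nodes, and one new leaf under a given node can be handled by a finite case distinction. So the question is whether an MSO sentence holds in all finite labelled trees, and this is decidable~\cite{TW}. We can therefore enumerate $\cC^*$ by running through all $\cF$ for which $\cC_\cF$ is a certificate.
\end{proof}

\section{Completeness}\label{sec:compl}

In this section we show that the answer ``invalid'' is correct. Fix a certificate $\cC$.

\begin{construction}[Unfolding]
For a layer $L$, let $\widehat L$ consist of the \defn{points} $(x;q_1\dots q_m)$ with $x\in L$ and $m\ge0$, where $q_1\in H(x)$ and $q_i\R q_{i+1}$. For $m=0$ we identify the point with the node $x$. The points form a tree extending $L$, in which the parent of a point with $m>0$ is obtained by deleting $q_m$. Let $R$ relate each point to its proper descendants.

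The level of a point is that of $x$. If $m>0$, its \defn{state} is $q_m$ and its type is $\tau(q_m)$. A node has the type of its label. It has state $s$ if its label is $(j,s)$, and no state if it is free.

Let $L'\in\cC$ solve a task of $L\in\cC$. A \defn{transition} is an $R$-preserving map $f\colon\widehat L\to\widehat{L'}$ that fixes the nodes of $L$ and satisfies the following for every point $\xi$:
\begin{itemize}
\item $\tau(\xi)\subseteq\tau(f\xi)$ and $\lev(\xi)\le\lev(f\xi)$;
\item if the two levels are equal and $\xi$ has state $q$, then $f\xi$ has a state $q'\ge q$.
\end{itemize}
The model $\M_\cC$ is the disjoint union of the frames $\widehat L$ for $L\in\cC$. Its preorder $\le$ is generated by all transitions, and an atom holds at the points whose types contain it. Compositions of transitions are total and preserve $R$, which gives (fc) and (bc).
\end{construction}

Every solution has a transition. If the level of $x$ is unchanged, then $H(x)\subseteq H'(x)$, and we map the points $(x;\dots)$ to themselves. Otherwise we choose for each $q\in H(x)$ a member of $H'(x)$ that covers it, and map the points $(x;q\dots)$ along the simulation.

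For (T5)--(T8) we obtain a second, \defn{redirected} transition. It differs only on the points $(x;q\,q_2\dots q_m)$, where $x$ and $q$ are those named in the task.
\begin{itemize}
\item For (T5) and (T6), send $(x;q)$ to $y$. Map the longer sequences to points $(y;\dots)$ along the simulations required by the task. For (T5), this preserves their types.
\item For (T7), send $(x;q\,q_2\dots q_m)$ to $(x;r\,q_2\dots q_m)$, which is a point by (B2).
\item For (T8), send $(x;q\,q_2\dots q_m)$ to $(y;q_2\dots q_m)$.
\end{itemize}
In the rest of this section, correctness and witnesses refer to the types assigned above.

\begin{lemma}[Adam's moves]\label{lem:adam}
Levels do not decrease along $\le$ or $R$, and Adam's modal moves preserve correctness. If $\xi$ has a state, then every move from $\xi$ that keeps the level leads to a point with a state in the same block. If Adam makes such a move, it is legal in the block game.
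\end{lemma}

\begin{proof}
The claim about levels is immediate. Types grow along $\le$, so for correctness it suffices to consider a step $\xi\R\zeta$. If $\xi$ is a node, then $\tau(\xi)\lhd\tau(\zeta)$ by (L1), the definition of labels and the transitivity of $\lhd$. Otherwise the states of $\xi$ and $\zeta$ are $R$-related. Adam can then make the same move in the block game, and (B3) applies.

Now let $\xi$ have state $q$, and let $\zeta$ have the same level. If $\xi\le\zeta$, then $\zeta$ has a state $r\ge q$, and $r=q$ unless $q$ is inner. If $\xi\R\zeta$ and $q$ is loose, then $\zeta$ has a state $r$ with $q\R r$. If $\xi\R\zeta$ and $q$ is settled, then $\zeta$ has a state in the block of $q$ by (L2). Comparing with (G2) gives the remaining claims.
\end{proof}

\begin{lemma}[Eve's moves]\label{lem:eve}
Let $\xi$ be a point of level $j$.
\begin{enumerate}[(a)]
\item If $\xi$ has a state, then every move of Eve from that state in the block game can be made from $\xi$, leading to a point of level $j$ with the chosen state.
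\item If $\xi$ has state $q$, then every exit of $q$ has a witness at $\xi$ of level greater than $j$.
\item Every diamond in $\tau(\xi)$, and every implication and box outside $\tau(\xi)$, has a witness.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi=(x;q_1\dots q_m)$. If $m\ge2$ and $q_1$ is inner, then (B2) and the redirected transition for (T8) take $\xi$ to a point $(y;q_2\dots q_m)$ with the same level and state. We repeat this as long as possible.

Suppose that $q_m$ is inner. By (B1) all $q_i$ are inner, so we reach $m=1$. Then (T7) and (T8) give, for every $q'\ge q_m$, a point above $\xi$ with level $j$ and state $q'$. Also (T6) gives (b) for implications. Suppose instead that $q_m$ is outer. Then we reach a point whose first state is outer, and (T5) shows:
\begin{equation}\label{eq:outer}
\text{some }\xi'\ge\xi\text{ has the same type as }\xi\text{ and a higher level.}
\end{equation}

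For (a), we have dealt with moves along $\le$ from inner states. From a settled state the only such move is trivial, and Eve makes it by staying at $\xi$. For a diamond move she appends the chosen loose state to $\xi$. For a box move she first passes to a settled node of level $j$ above $\xi$, and then appends the chosen state.

For settled $q$, statement (b) follows from (T3) and (T4). If a box is an exit of an inner state, we pass to a settled state, where it is still an exit by (B2).

We prove (c), and (b) for outer states, by downward induction on $j$. At a free node, use the definition of free labels, (T1) and (T2). For an implication or box at an outer state, apply the induction hypothesis to the point in \eqref{eq:outer}. In all other cases, either the formula is an exit and (b) applies, or the first move of a winning strategy from (B3) provides a witness by (a).
\end{proof}

\begin{theorem}\label{thm:compl}
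In $\M_\cC$, a formula $A\in\Sigma$ holds at $\xi$ iff $A\in\tau(\xi)$. Hence, if Algorithm~\ref{alg} answers ``invalid'', then $F\notin\mu\IK$.
\end{theorem}

\begin{proof}
By Fact~\ref{fact:sig}, it suffices to give Eve a winning strategy from every position that is correct for the assigned types. By the definition of types and Lemmas~\ref{lem:adam} and~\ref{lem:eve}(c), she can always keep the position correct. At free nodes she does so in any way. On reaching a point with a state, she starts to follow a winning strategy in its block, using Lemmas~\ref{lem:adam} and~\ref{lem:eve}(a). If the block game ends at an exit, she moves to a witness of higher level. Whenever the level rises, she completes the current move correctly and starts afresh.

She wins all finite plays. In an infinite play, the level is eventually a constant $j$. There are two cases.

First, suppose that some position of level $j$ is at a point with a state. Then so are all later positions, and a tail of the play projects to an infinite play of one block game, which Eve wins. Suppose that almost all its positions are settled and have sign $\circ$. Then eventually there are no box moves, as these would be Eve's and would lead to loose states. At implications Eve stays at the same point. So the play eventually remains among the nodes of one finite layer, while making infinitely many diamond moves to proper descendants. This is impossible. Hence Eve does not win by (G3), and the play is good.

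Second, suppose that all positions of level $j$ are at free nodes. Count the proper descendants of the current node that are free nodes of level $j$. A transition that keeps the current node at level $j$ cannot increase this number. Indeed, an old descendant has level at least $j$, so if it is free of level $j$ afterwards, it was so before. A new leaf among the descendants is settled or has level greater than $j$, by Definition~\ref{def:task}. On the other hand, each modal move decreases the number. As there are infinitely many modal moves, this case does not occur.
\end{proof}

\section{Soundness}\label{sec:sound}

We now show that the answer ``valid'' is correct, by extracting a certificate from an arbitrary countermodel. Fix a model, and let $\sigma$ be as in Fact~\ref{fact:sig}.

\subsection{Levels in a model}

An outer state $q$ is \defn{available} at $w$ if some $v$ with $w\sees v$ copies $q$. The \defn{rank} $\rk(w)\le K$ is the maximal length of a bad sequence none of whose members is available at $w$.

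\begin{lemma}\label{lem:rank}
Let $w\ahead u$. Then $\rk(w)\le\rk(u)$. If both ranks equal $k$, then every outer state of $\cQ_{2k}$ that is available at $w$ is available at $u$.
\end{lemma}

\begin{proof}
A state available at $u$ is available at $w$, which gives the inequality. Let $q_0,\dots,q_{k-1}$ be a bad sequence of states unavailable at $w$, and let $q$ be an outer state of $\cQ_{2k}$ available at $w$. Then $q$ copies no $q_i$, so appending it gives a bad sequence. If $q$ were unavailable at $u$, we would have $\rk(u)>k$.
\end{proof}

The \defn{zone} of $w$ is $Z(w)=\{u\mid w\ahead u,\ \rk(u)=\rk(w)\}$. Let $\eps(w)$ be the set of implications and boxes outside $\tau(w)$ that have a witness of rank greater than $\rk(w)$. Call $w$ \defn{steady} if all $u\in Z(w)$ with $w\le u$ have the same $\tau$ and $\eps$ as $w$. A world $v$ \defn{$k$-realises} a state $q$ in the following cases:
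\begin{itemize}
\item $q$ is outer, $\rk(v)>k$, and $v$ copies $q$;
\item $q$ is inner, $\rk(v)=k$, $\tau(v)=\tau(q)$, $\eps(v)=\eps(q)$, and $v$ covers $q$;
\item $q$ is settled, $\rk(v)=k$, $\tau(v)=\tau(q)$, $\eps(v)=\eps(q)$, and $v$ is steady.
\end{itemize}

\begin{definition}[Deep world]\label{def:deep}
Let $\Phi_k$ consist of the following finitely many functions of a world $u$, with values in $\{0<1\}$ or in $\mathbb S$:
\begin{enumerate}[(i)]
\item for each state $q$ of $\cQ_{2k+1}$, the truth value of ``some $R$-successor of $u$ $k$-realises $q$'';
\item for each $\Box A\in\Sigma$, the truth value of $\Box A\in\eps(u)$, and the value $\sigma(u,(\Box A)\tr)$;
\item for each $\Dia A\in\Sigma$, the value $\sigma(u,(\Dia A)\fa)$.
\end{enumerate}
For $f\in\Phi_{\rk(w)}$, let $I_f(w)$ be the downward closure of $f[Z(w)]$. The world $w$ is \defn{deep} if $I_f(u)=I_f(w)$ for all such $f$ and all $u\in Z(w)$. Its level $\lev(w)$ is $2\rk(w)+1$ if it is deep, and $2\rk(w)$ otherwise.
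\end{definition}

If $w$ is deep, so is every world in $Z(w)$. Hence levels do not decrease along $\ahead$. The functions in (ii) do not increase along $\ahead$ within a zone, so they are \emph{constant} on the zone of a deep world.

\begin{lemma}\label{lem:push}
Let $\lev(w)=2k$, and let $q$ be an outer state of $\cQ_{2k}$ available at $w$. Then $q$ is copied by some $v$ with $w\sees v$ and $\lev(v)>2k$.
\end{lemma}

\begin{proof}
Let $Y$ be the nonempty set of worlds $v$ with $w\sees v$ that copy $q$. We may assume that they all have rank $k$. Initial segments of a well-order are well-ordered by inclusion, so we can choose $v\in Y$ whose tuple $(I_f(v))_{f\in\Phi_k}$ is minimal. Let $u\in Z(v)$. By Lemma~\ref{lem:rank} there is $v'\in Y$ with $u\sees v'$. Then $I_f(v')\subseteq I_f(u)\subseteq I_f(v)$ for all $f$, and minimality makes these sets equal. So $v$ is deep.
\end{proof}

\begin{definition}
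Let $w$ have level $j$ and rank $k$. A block in $\cQ_j$ is \defn{usable} at $w$ if
\begin{itemize}
\item $j$ is even, and all its states are outer and available at $w$; or
\item $j$ is odd, and each of its states is $k$-realised by an $R$-successor of some world in $Z(w)$.
\end{itemize}
Let $H(w)$ be the set of loose states that belong to a block usable at $w$ and are covered by an $R$-successor of $w$.
\end{definition}

\begin{lemma}\label{lem:persist}
Let $w\ahead u$ and $\lev(w)=\lev(u)$. Then every block usable at $w$ is usable at $u$. If $w\le u$, then also $H(w)\subseteq H(u)$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:rank} for even levels and Definition~\ref{def:deep}(i) for odd levels. The second claim then follows from (fc).
\end{proof}

\subsection{Extracting blocks}

The following lemma is the central step of the proof.

\begin{lemma}[Extraction Lemma]\label{lem:extract}
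Let $P$ be a pattern such that the blocks of $\cB(P)$ are in $\cQ_{\lev(w)}$. If an $R$-successor $v_0$ of $w$ satisfies $P$, then some member of $H(w)$ satisfies $P$.
\end{lemma}

\begin{proof}
Let $k=\rk(w)$. Put $Z=Z(w)$ if $w$ is deep, and $Z=\emptyset$ otherwise. We construct a $P$-tree from the model and apply the Basis Lemma to it.

\medskip\noindent\emph{Ripe worlds.}
For $u\in Z$ let $U(u)=\{u'\in Z\mid u\le u'\}$. For $A\in\Sigma$ let $J_A(u)$ be the downward closure of $\{\sigma(u',A\fa)\mid u'\in U(u)\}$. Call $u$ \emph{ripe} if $\tau$, $\eps$, all $\sigma(\cdot,A\tr)$ and all $J_A$ are constant on $U(u)$. Along $\le$ in $Z$, the first of these increases in a finite order, and the others decrease in well-founded orders. So every $U(u)$ contains a ripe world. Ripe worlds are steady.

\medskip\noindent\emph{The tree.}
We build a tree $T$ and a map $h$ from $T$ to the model, with $w\sees h(x)$ for all $x$. Each node $x$ has type $\tau(h(x))$. A loose node is inner if $h(x)\in Z$, and outer otherwise. Inner and settled nodes have the exits $\eps(h(x))$, and outer nodes have those prescribed by (B1). The root is loose and is mapped to $v_0$. A node $x$ receives the following children $y$, which are loose except in the last clause.
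\begin{enumerate}[(1)]
\item Let $S$ be the simulation by which $v_0$ satisfies $P$, and mark the root by the distinguished point of $P$. If $x$ is marked by $p$, then for every successor $p'$ of $p$ it has a child on a modal edge, marked by $p'$, with $h(x)\R h(y)$ and $(p',h(y))\in S$.
\item For each $\Dia A\in\tau(x)$, there is a child such that $h(y)$ is an optimal choice at $(h(x),(\Dia A)\tr)$. The edge is modal if $x$ is loose, and is a side edge if $x$ is settled.
\item For each $\Box A\notin\tau(x)\cup\eps(x)$, there is a child on a side edge such that $h(y)$ is an optimal choice at $(h(x),(\Box A)\fa)$.
\item If $x$ is inner, then for each $A\imp B\notin\tau(x)\cup\eps(x)$ there is a child on a time edge such that $h(y)$ is an optimal choice at $(h(x),(A\imp B)\fa)$.
\item If $x$ is inner, it has a settled child on a time edge such that $h(y)\in U(h(x))$ is ripe.
\end{enumerate}
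An optimal choice at a correct position is a witness. In (3) and (4) the formula is not an exit, so $h(y)\in Z$ and $y$ is inner. The root satisfies $P$, and the bound on the number of children holds. Condition (B1) holds because ranks do not decrease. Condition (B2) holds by construction, since the boxes in $\eps$ are constant on $Z$.

Put $U_x=\{h(x)\}$ if $x$ is loose, and $U_x=U(h(x))$ if $x$ is settled. We need two observations.
\begin{itemize}[leftmargin=3em]
\item[(O1)] If $x\R y$, then $h(x_0)\le h(x)$ and $h(x_0)\R h(y)$ for some $x_0$, where $x_0=x$ if $x$ is outer. Consequently $h(x)$ covers $x$ if $x$ is loose, and copies $x$ if $x$ is outer.
\item[(O2)] If $w$ is deep, then every world in every $U_y$ is an $R$-successor of a world in $Z$.
\end{itemize}
The first part of (O1) is the definition of $R$ on $T$. By (fc), it makes $\{(y,u)\mid h(y)\le u\}$ a simulation, and on outer nodes the graph of $h$ is one. For (O2), let $u\in U_y$. If $u\in Z$, then $w\le u'\R u$ for some $u'$, and $u'$ has rank $k$. If $u\notin Z$, then $y$ is outer. Outer children arise only in (1) and (2), so $u$ is an $R$-successor of $h(x)$ for the last non-outer ancestor $x$ of $y$, or of $w$ if there is no such ancestor.

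\medskip\noindent\emph{Eve's strategy.}
For a position $p=(x,A^*)$ with $*\in\{\bullet,\circ\}$, let $D(p)$ be the downward closure of $\{\sigma(u,A^*)\mid u\in U_x\}$. Then $p$ is correct iff $\infty\notin D(p)$. Unless $x$ is settled and $*$ is $\circ$, the value $\sigma(u,A^*)$ is constant on $U_x$, and so $D(p)$ has a greatest element.

We claim that, at every correct position $p$ where the block game continues, Eve can ensure that the next position $p'$ satisfies
\begin{equation}\label{eq:progress}
n_p(s)\in D(p)\qquad\text{for all }s\in D(p').
\end{equation}
Except at binders, this says that $D(p')\subseteq D(p)$. We go through the moves.
\begin{itemize}
\item \emph{Unfoldings, and Adam's choices of a conjunct or disjunct.} Apply the equation for $\sigma$ at each $u\in U_x$.

\item \emph{Eve's choices of a conjunct or disjunct.} If the values are constant on $U_x$, she chooses optimally. There remains $(A\wedge B)\fa$ at a settled $x$. The initial segments $J_A(h(x))$ and $J_B(h(x))$ are comparable, say the first is contained in the second. Eve chooses $A$. For $u\in U_x$, ripeness gives $u'\in U(u)$ with $\sigma(u,A\fa)\le\sigma(u',B\fa)$. By Lemma~\ref{lem:mono}, also $\sigma(u,A\fa)\le\sigma(u',A\fa)$. So $\sigma(u,A\fa)\le\sigma(u',(A\wedge B)\fa)\in D(p)$.

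\item \emph{$(A\imp B)\tr$.} Adam chooses $y\ge x$. Every $u\in U_y$ satisfies $h(x)\le u$, so one of $\sigma(u,A\fa)$ and $\sigma(u,B\tr)$ lies in $D(p)$. The second value does not depend on $u$. Eve chooses $B\tr$ if it lies in $D(p)$, and $A\fa$ otherwise.

\item \emph{$(A\imp B)\fa$.} This is not an exit, as the game continues. If $x$ is inner, Eve takes the child from (4). If $x$ is settled, she stays at $x$. To justify this, let $u\in U_x$ and let $u'\ge u$ be an optimal choice at $u$. Since $A\imp B\notin\eps(u)$, we have $u'\in U_x$. So $\sigma(u,A\tr)=\sigma(u',A\tr)$ and $\sigma(u,B\fa)\le\sigma(u',B\fa)$, and both are at most $\sigma(u,(A\imp B)\fa)$.

\item \emph{$(\Dia A)\tr$ and $(\Box A)\fa$.} Eve takes the child from (2) or (3).

\item \emph{$(\Dia A)\fa$ at a loose node, and $(\Box A)\tr$ at an outer node.} Adam follows $R$. Apply (O1) and Lemma~\ref{lem:mono}.

\item \emph{$(\Box A)\tr$ at an inner or settled node.} Adam chooses any node $y$. For $u\in U_y$, take $u'\in Z$ with $u'\R u$ by (O2). Then $\sigma(u,A\tr)\le\sigma(u',(\Box A)\tr)=\sigma(h(x),(\Box A)\tr)$, since $w$ is deep.

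\item \emph{$(\Dia A)\fa$ at a settled node.} Adam chooses any node $y$. With $u$ and $u'$ as in the previous case, $\sigma(u,A\fa)\le\sigma(u',(\Dia A)\fa)$. By Definition~\ref{def:deep}(iii), this is at most $\sigma(u_1,(\Dia A)\fa)$ for some $u_1\in Z(h(x))$. Either $u_1\in U_x$, or $u_2\R u_1$ for some $u_2\in U_x$. In both cases $\sigma(u_1,(\Dia A)\fa)\in D(p)$, by Lemma~\ref{lem:mono}.
\end{itemize}
This proves the claim. As $n_p(\infty)=\infty$, condition \eqref{eq:progress} keeps all positions correct, so Eve wins the finite plays.

Consider an infinite play $p_0p_1\dots$ that is not covered by (G3). Then $D(p_i)$ has a greatest element for infinitely many $i$. For those $i$, let $s_i$ be that element. For the other $i$, put $s_i=n_{p_i}(s_{i+1})$, working backwards through each finite gap. By \eqref{eq:progress}, we have $s_i\in D(p_i)$ and $s_i\ge n_{p_i}(s_{i+1})$ for all $i$. So the play is good by Fact~\ref{fact:sig}(b). This proves (B3), and $T$ is a $P$-tree.

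\medskip\noindent\emph{Conclusion.}
By Lemma~\ref{lem:basis} there is $(Q,q_0)\in\cB(P)$ with $(Q,q_0)\preccurlyeq T$. By (O1), $v_0$ covers $q_0$. Let $q$ be any state of $Q$, and let $x\in T$ simulate it. If $w$ is not deep, then all nodes are outer, $w\R h(x)$, and $h(x)$ copies $q$. If $w$ is deep, then $h(x)$ $k$-realises $q$, and it is an $R$-successor of a world in $Z(w)$ by (O2). In both cases $Q$ is usable at $w$. So $q_0\in H(w)$, and $q_0$ satisfies $P$.
\end{proof}

\begin{lemma}\label{lem:label}
The triple $\lambda(w)=(\lev(w),\tau(w),H(w))$ is a free label. If $w\le w'$, then $\lambda(w')$ continues $\lambda(w)$.
\end{lemma}

\begin{proof}
The set $H(w)$ is closed under successors because $R$ is transitive. Let $q\in H(w)$. Its block is usable, so $\tau(q)=\tau(v)$ for some $v$ with $w\sees v$. This gives the condition on boxes in $\tau(w)\lhd\tau(q)$. The condition on diamonds holds because an $R$-successor of $w$ covers $q$. For $\Dia A\in\tau(w)$, apply Lemma~\ref{lem:extract} to the pattern given by the type of a witness.

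If $w'$ has the same level as $w$, the second claim is Lemma~\ref{lem:persist}. Otherwise, each $q\in H(w)$ is covered by an $R$-successor of $w'$, by (fc). The blocks of $\cB(\text{covers }q)$ are in $\cQ_{\lev(w')}$, so Lemma~\ref{lem:extract} applies.
\end{proof}

\subsection{Anchored layers}

A world $w$ \defn{fits} the free label $\lambda(w)$. It fits a settled label $(j,s)$ if $j=\lev(w)$ is odd, $w$ is steady with $\tau(w)=\tau(s)$ and $\eps(w)=\eps(s)$, and the block of $s$ is usable at $w$ and has all its loose states in $H(w)$. In both cases, the set $H$ of the label is contained in $H(w)$. A layer is \defn{anchored} if there is a map $h$ from its nodes to the model that sends edges to $R$ and each node to a world fitting its label.

\begin{lemma}\label{lem:anchored}
The anchored layers form a certificate.
\end{lemma}

\begin{proof}
Let $h$ anchor $L$, let $x$ have level $j$, and put $w=h(x)$ and $k=\rk(w)$. We use two operations.

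To \emph{lift $x$ to $w'\ge w$}, take $h'$ from Lemma~\ref{lem:lift}. A settled node $z$ keeps its label if $h'(z)$ has the same level as $h(z)$. Every other node $z$ receives the label $\lambda(h'(z))$. By Lemmas~\ref{lem:persist} and~\ref{lem:label}, each new label continues the old one and is fitted by $h'(z)$. Condition (L1) holds because $h'$ preserves $R$. For (L2), suppose that $z$ remains settled and a descendant now has the level of $z$. Then this descendant had that level before, so it was settled in the same block and has kept its label.

To \emph{attach} a world $v$ with $w\sees v$, lift $x$ to some $w'$ with $w'\R v$, and give $x$ a new child mapped to $v$. If $\lev(v)>j$, we label the child by $\lambda(v)$. Then (L2) holds, since its settled ancestors have level at most $j$.

We now solve each task at $x$.
\begin{itemize}
\item For (T1) and (T3), lift $x$ to a witness, chosen of higher rank in the case of (T3). For (T4), attach a witness of higher rank.
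\item For (T2), let $w\le w'\R v$ with $A\notin\tau(v)$. Lift $x$ to $w'$, and apply Lemma~\ref{lem:extract} to the pattern ``has type $\tau(v)$''.
\item For (T5), some $v$ with $w\sees v$ and $\lev(v)>j$ copies $q$. This follows from usability, together with Lemma~\ref{lem:push} if $j$ is even. Attach $v$. For every successor $r$ of $q$, apply Lemma~\ref{lem:extract} at $v$ to the pattern ``copies $r$''.
\end{itemize}
In the remaining tasks $q$ is inner. So $j$ is odd, and the block $Q$ of $q$ is usable at every world of $Z(w)$. We claim:
\begin{equation}\label{eq:fill}
\text{for every $u\in Z(w)$ and loose $r\in Q$, there is $u'\in Z(w)$ with $u\le u'$ and $r\in H(u')$.}
\end{equation}
Indeed, some $u_1\in Z(u)$ has an $R$-successor covering $r$. If $u\le u_1$, take $u'=u_1$. Otherwise take $u'$ with $u\le u'\R u_1$, and use transitivity.
\begin{itemize}
\item For (T6), take $v$ with $w\sees v$ that $k$-realises $q$. Since $A\imp B\in\eps(v)$, there is a witness $v'\ge v$ of higher rank, and it covers $q$. Attach $v'$. For every successor $r$ of $q$, apply Lemma~\ref{lem:extract} at $v'$ to the pattern ``covers $r$''.
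\item For (T7), if $x$ is settled then $L$ itself is a solution. If $x$ is free, lift it to the world given by \eqref{eq:fill} for $u=w$.
\item For (T8), take $v$ with $w\sees v$ that $k$-realises $s$. Finitely many uses of \eqref{eq:fill} and Lemma~\ref{lem:persist} give $v'\ge v$ in $Z(w)$ such that $H(v')$ contains all loose states of $Q$. As $v$ is steady, $v'$ is steady and has the type and exits of $s$. So $(j,s)$ is a label by Lemma~\ref{lem:label}, and $v'$ fits it. Attach $v'$ with this label. If the new child has a settled ancestor of level $j$, then $x$ is settled in the block of that ancestor. This block is $Q$, because $q\in H(x)$. Thus (L2) holds.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:sound}
If Algorithm~\ref{alg} answers ``valid'', then $F\in\mu\IK$.
\end{theorem}

\begin{proof}
Suppose that $w\nVdash F$ in some model. The one-node layer labelled $\lambda(w)$ is anchored, and its type omits $F$. By Lemma~\ref{lem:anchored}, the algorithm answers ``invalid''.
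\end{proof}

Theorems~\ref{thm:term}, \ref{thm:compl} and~\ref{thm:sound} together give the first half of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:IK4}
$\mu\IK$ is decidable.
\end{theorem}

\section{The case of IS4}\label{sec:IS4}

\subsection{Reflexivity and other frame conditions}

\begin{theorem}
$\mu\IS$ is decidable.
\end{theorem}

\begin{proof}
Obtain $F^+$ from $F$ by recursively replacing $\Box A$ with $A\wedge\Box A$ and $\Dia A$ with $A\vee\Dia A$. The reflexive closure of $R$ in a model is still transitive and satisfies (fc) and (bc). On upsets, the modalities of the closure coincide with the two compound operators. So $F$ holds at a world of the closure iff $F^+$ holds there in the original model. Every reflexive model is its own closure. Hence $F\in\mu\IS$ iff $F^+\in\mu\IK$.
\end{proof}

\begin{corollary}
For each of the following classes of models, validity of sentences with fixed points is decidable:
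\begin{enumerate}[(a)]
\item the models in which a given sentence $G$ holds at every world;
\item the models in which $R$ is serial;
\item the models without infinite $\sees$-chains, which are the models of $\IGL$;
\item the models without infinite $R$-chains.
\end{enumerate}
\end{corollary}

\begin{proof}
Restricting a model to $\{u\mid w\ahead u\}$ preserves truth, and $G$ holds throughout this submodel iff $w\Vdash\boxdot G$. So $F$ is valid in the class (a) iff $\boxdot G\imp F\in\mu\IK$. For (b), (c) and (d), take $G$ to be $\Dia\top$, $\mu X.\Box X$ and $\neg\nu X.\Dia X$, respectively.
\end{proof}

\subsection{Alternation cannot be eliminated}

The evaluation game is defined in the same way for unguarded sentences. The \defn{index} of a sentence is the least number of priorities with which the winning condition of its game can be written as a parity condition on signed formulas. This is the usual measure of alternation, with signs taken into account.

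\begin{theorem}\label{thm:alt}
For every $n$ there is a sentence that is not equivalent, even over reflexive models, to any sentence of index at most $n$.
\end{theorem}

\begin{proof}
The classical alternation hierarchy is strict~\cite{Bra}, its levels correspond to numbers of priorities of alternating parity automata~\cite{Wil}, and the classical $\mu$-calculus has the finite model property~\cite{SE}. So there is a classical sentence $\varphi$, in negation normal form, that no such automaton with at most $n$ priorities defines on finite Kripke models.

Let $\Kr$ be the disjoint union of all finite Kripke models for the atoms of $\varphi$, up to isomorphism, with each point doubled into versions of parity $0$ and $1$ so that every edge changes the parity. We build a reflexive model whose worlds are the points $u$ of $\Kr$, primed copies $u'$ of them, and one further world $t$. Besides the reflexive pairs, put
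\[
v\le u'\ \text{ for every edge } v\to u,\qquad u'\R u,\qquad z\le t\ \text{ and }\ t\R z\ \text{ for every world } z.
\]
Both relations are transitive. Condition (bc) is always witnessed by $t$. Condition (fc) holds because $t$ sees every world and an unprimed point sees only itself.

For each literal of $\varphi$, take an atom that agrees with it on $\Kr$ and holds at all other worlds. Let the atom $m$ hold exactly outside $\Kr$, and $e$ exactly at $t$. Let $c_i$ hold at the points of parity $i$, at the primed copies of the points of parity $1-i$, and at $t$. Put
\[
N(A)=(c_0\wedge\Dia(c_1\wedge A))\vee(c_1\wedge\Dia(c_0\wedge A)).
\]
Then $u'\Vdash N(A)$ iff $u\Vdash A$. Translate literals by their atoms, keep $\wedge$, $\vee$, variables and binders, and set
\[
(\Box\psi)^\sharp=m\imp(e\vee N(\psi^\sharp)),\qquad
(\Dia\psi)^\sharp=((m\wedge N(\psi^\sharp))\imp e)\imp m .
\]
Both are positive in $\psi^\sharp$. At $v\in\Kr$, the first says that every successor of $v$ in $\Kr$ forces $\psi^\sharp$, and the second that some successor does. By induction on formulas and approximants, $\varphi^\sharp$ and $\varphi$ agree on $\Kr$.

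Suppose that $\varphi^\sharp$ is equivalent to a sentence of index at most $n$, and consider the game of that sentence on our model. As $\sees$ is the universal relation, the truth value of a box does not depend on the world. So we may end the game at every box and at every position over $t$, with an outcome that depends only on the signed formula. Ignoring primes, each remaining move stays at a point of $\Kr$ or follows one edge. This is the acceptance game of an alternating parity automaton with at most $n$ priorities, whose states record the signed formula, the prime and the parity. It defines $\varphi$ on all finite Kripke models, a contradiction.
\end{proof}

\section{Conclusions}

Transitive intuitionistic modal logic remains decidable with all positive fixed points, although finite models no longer suffice and alternation is unbounded. The procedure separates two requirements. Conditions on infinite plays are checked inside finite blocks, which Rabin's theorem lets us compute. The confluence conditions become a closure property of finite trees, which Kruskal's theorem lets us decide. Settled states connect the two parts: they behave as a cluster in a block, and unfold into chains that are finite in each layer.

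Several questions remain open. The algorithm relies on repeated applications of Kruskal's theorem, and we have not determined the complexity of the problem. We give no axiomatisation of $\mu\IK$ or $\mu\IS$. Finally, by Proposition~\ref{prop:nofmp}, validity in finite models is a different problem, and our algorithm does not decide it.

\end{document}
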